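# A hybrid projection method for equilibrium and fixed point problems: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 3.1 of Qing and Lv (Fixed Point Theory Appl. 2013:305) asserts the strong convergence of a hybrid projection method. It concerns a monotone equilibrium problem and finitely many closed, asymptotically regular mappings that are asymptotically quasi-φ-nonexpansive in the intermediate sense. We show that the theorem is false as stated, even for one continuous quasi-nonexpansive mapping in a Hilbert space. Under its hypotheses, we then prove two corrected statements by one short argument. The original method converges to the asserted limit if and only if it has a norm convergent subsequence, and it always converges to that limit if its constraint sets are made nested.

**Keywords:** equilibrium problem; fixed point; generalized projection; hybrid method; counterexample

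## 1 Introduction

Hybrid projection methods obtain strong convergence by projecting the initial point onto outer approximations of the solution set; see [1–4]. Qing and Lv [5, Theorem 3.1] stated a result of this kind for an equilibrium problem and a finite family of asymptotically quasi-φ-nonexpansive mappings in the intermediate sense.

**That theorem cannot be proved as stated, because it is false.** Its proof places a weak cluster point of the iterates in every one of certain sets $W_n$. These sets are not nested, and the step fails. We give a counterexample satisfying all the hypotheses. We also show that the full conclusion holds, with no additional hypothesis, after one change in the algorithm: the set $H_n$ is cut out of $H_{n-1}$ instead of the whole domain. The same proof determines when the unchanged algorithm converges. It rests on a single inequality, (3.2), which treats the equilibrium problem and all the mappings together.

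Section 2 fixes the notation and proves three elementary lemmas. Section 3 contains the corrected theorem, a corollary for uniformly convex spaces, and the counterexample (Theorem 3.4), whose proof is independent of the rest.

## 2 Preliminaries

Throughout, $E$ is a uniformly smooth, strictly convex real Banach space with the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The set $C\subset E$ is nonempty, closed and convex.

We use the following textbook facts [6]. The space $E$ is reflexive and $E^*$ is uniformly convex. The duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is the derivative of $\frac12\|\cdot\|^2$. It is bijective and uniformly continuous on bounded sets.

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then
$$\phi(x,y)\ge(\|x\|-\|y\|)^2,\tag{2.1}$$
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.2}$$
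The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive. On a nonempty closed convex set $D$ it therefore has a unique minimizer $\Pi_Dx$, Alber's generalized projection [7]. Differentiating at the minimizer gives
$$\langle z-\Pi_Dx,\,J\Pi_Dx-Jx\rangle\ge0,\qquad z\in D.\tag{2.3}$$

The conditions imposed on a bifunction $f:C\times C\to\mathbb R$ are, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and weakly lower semicontinuous.

A mapping $A:C\to E^*$ is *inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\kappa\|Ax-Ay\|^2$ on $C$ for some $\kappa>0$. Such a mapping is monotone and Lipschitz. Hence
$$G(x,y)=f(x,y)+\langle y-x,Ax\rangle$$
inherits (A1)–(A4) from $f$. The solution set of the equilibrium problem is
$$EP(f,A)=\{p\in C:G(p,y)\ge0\text{ for all }y\in C\}.$$

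Let $T:C\to C$ have fixed point set $F(T)$. It is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$. It is *asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$ for each bounded $K\subset C$. It is *asymptotically quasi-φ-nonexpansive in the intermediate sense* if $F(T)\neq\emptyset$ and
$$\limsup_{n\to\infty}\ \sup_{p\in F(T),\,x\in C}\big(\phi(p,T^nx)-\phi(p,x)\big)\le0.\tag{2.4}$$
We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Remark 2.1** The class (2.4) is due to Qin and Wang [8]. Huang and Ma [9] also studied finite families of these mappings together with an equilibrium problem, in the same spaces as here.

**Remark 2.2** The hybrid method of Matsushita and Takahashi [4] assumes demiclosedness. Nested constraint sets appear in the shrinking projection method of Takahashi, Takeuchi and Kubota [10] and in the monotone hybrid method of Su, Wang and Shang [11]. The latter was introduced because the argument of [4] does not cover mappings that are merely closed. Kimura and Takahashi [12] treated the shrinking method in Kadec–Klee spaces through Mosco convergence. Bauschke, Chen and Wang [13] gave a short Hilbert space proof for it without demiclosedness.

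The following lemmas are known in substance, and we include their proofs. The first is a Kadec–Klee variant of [14, Proposition 2].

**Lemma 2.3** *If $\phi(a_n,b_n)\to0$ and one of the sequences $\{a_n\}$, $\{b_n\}$ converges strongly to $x$, then so does the other.*

*Proof* By (2.1), both $\|a_n\|$ and $\|b_n\|$ tend to $\|x\|$, so $\langle a_n,Jb_n\rangle\to\|x\|^2$. We may assume $x\ne0$.

First, $Jb_n\to Jx$. If $b_n\to x$, this is the continuity of $J$. If $a_n\to x$, then $\langle x,Jb_n+Jx\rangle\to2\|x\|^2$. Thus $\|Jb_n+Jx\|\to2\|x\|$, and the uniform convexity of $E^*$ applies.

It follows that $\langle w_n,Jx\rangle\to\|x\|^2$, where $\{w_n\}$ is either sequence. Each weak cluster point $w$ of $\{w_n\}$ satisfies $\|w\|\le\|x\|$ and $\langle w,Jx\rangle=\|x\|^2$, so $w=x$ by strict convexity. The Kadec–Klee property gives $w_n\to x$. □

The second is Minty's classical argument.

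**Lemma 2.4** *Let $G$ be any bifunction satisfying* (A1)–(A4), *and let $u\in C$. If $G(y,u)\le0$ for all $y\in C$, then $G(u,y)\ge0$ for all $y\in C$.*

*Proof* For $y_t=ty+(1-t)u$ with $0<t<1$,
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,u)\le tG(y_t,y).$$
Divide by $t$ and apply (A3). □

The third goes back to [15, 16]. It is needed only to know that the algorithm can be run.

**Lemma 2.5** *Let $G$ satisfy* (A1)–(A4), *and let $r>0$ and $w\in E$. There is $u\in C$ with $G(u,y)+\frac1r\langle y-u,Ju-Jw\rangle\ge0$ for all $y\in C$.*

*Proof* Fan's lemma [17] states that compact sets $M(y)$, $y\in C$, in a Hausdorff topological vector space have a common point if $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_jM(y_j)$ for all $y_1,\dots,y_m\in C$.

Put $h=\phi(\cdot,w)/(2r)$ and $\Phi(u,y)=G(u,y)+h(y)-h(u)$. Then $\Phi$ satisfies (A1)–(A4). Since $G(y,\cdot)$ has a continuous affine minorant, the weakly closed set $M(y)=\{u\in C:\Phi(y,u)\le0\}$ is bounded, hence weakly compact. If a convex combination $u=\sum\lambda_jy_j$ lay in no $M(y_j)$, we would have
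$$0=\Phi(u,u)\le\sum\lambda_j\Phi(u,y_j)\le-\sum\lambda_j\Phi(y_j,u)<0.$$
So some $u$ lies in every $M(y)$, and $\Phi(u,\cdot)\ge0$ by Lemma 2.4. By convexity, $tG(u,y)+h(u+t(y-u))-h(u)\ge0$ for $0<t<1$. Divide by $t$ and let $t\downarrow0$. □

## 3 Main results

**Theorem 3.1** *Let $E$ be a uniformly smooth, strictly convex Banach space with the Kadec–Klee property, and let $C\subset E$ be nonempty, closed and convex. Let $f$ satisfy* (A1)–(A4), *and let $A:C\to E^*$ be inverse-strongly monotone. Let $T_1,\dots,T_N:C\to C$ be closed, asymptotically regular, and asymptotically quasi-φ-nonexpansive in the intermediate sense. Put $F=\bigcap_{i=1}^NF(T_i)$ and suppose that $\Omega=F\cap EP(f,A)$ is nonempty. Put $T_0=I$ and*
$$\xi_n=\max\Big\{0,\ \sup_{1\le i\le N,\ p\in F,\ x\in C}\big(\phi(p,T_i^nx)-\phi(p,x)\big)\Big\}.$$
*Let $r_n\ge k>0$. Let $\alpha_{n,i}\ge0$ satisfy $\sum_{i=0}^N\alpha_{n,i}=1$ and $\liminf_n\alpha_{n,i}>0$ for $1\le i\le N$. Starting from $x_0\in C$, consider the scheme*
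$$\begin{cases}
y_n=J^{-1}\big(\sum_{i=0}^N\alpha_{n,i}JT_i^nx_n\big),\\
u_n\in C\text{ with }G(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\text{ for all }y\in C,\\
H_n=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)+N\xi_n\},\\
W_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{H_n\cap W_n}x_0.
\end{cases}\tag{3.1}$$
*Then $\Omega$ is closed and convex, and the scheme is well defined in both of the following cases.*

(i) *If $C_n=C$ for all $n$, then $x_n\to\Pi_\Omega x_0$ if and only if $\{x_n\}$ has a norm convergent subsequence. This is always so when bounded subsets of $C$ are relatively compact.*

(ii) *If $C_0=C$ and $C_n=H_{n-1}$ for $n\ge1$, then $x_n\to\Pi_\Omega x_0$.*

*Proof* By (2.4), $\xi_n\to0$. If $\xi_n=\infty$ for some early $n$, then simply $H_n=C_n$. Steps 1–3 apply to both cases.

*Step 1. The basic inequality.* Given $x_n$, Lemma 2.5 provides $u_n$. For $p\in\Omega$, (A2) gives
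$$\langle p-u_n,Ju_n-Jy_n\rangle\ge-r_nG(u_n,p)\ge r_nG(p,u_n)\ge0.$$
Expand $\phi(p,T_i^nx_n)$ by (2.2) with $z=u_n$, and average with the weights $\alpha_{n,i}$. The cross terms add up to $2\langle p-u_n,Ju_n-Jy_n\rangle\ge0$. Therefore
$$\phi(p,u_n)+\sum_{i=0}^N\alpha_{n,i}\phi(u_n,T_i^nx_n)\le\sum_{i=0}^N\alpha_{n,i}\phi(p,T_i^nx_n)\le\phi(p,x_n)+\xi_n.\tag{3.2}$$

The sets $H_n$ and $W_n$ are closed and convex, since their defining inequalities are affine in $z$. We have $W_0=C$, and (2.3) gives $H_n\cap W_n\subset W_{n+1}$ once $x_{n+1}$ is defined. By (3.2) and induction,
$$\Omega\subset H_0\cap\dots\cap H_n\subset H_n\cap W_n,$$
so all iterates are defined. Put $D=\bigcap_nH_n$ and $q=\Pi_Dx_0$. Then $\Omega\subset D\subset W_n$ for every $n$.

*Step 2. If a weak cluster point of $\{x_n\}$ lies in $D$, then $x_n\to q$.* Write $d_n=\phi(x_n,x_0)$. Since $x_{n+1}$ and $q$ belong to $W_n$, (2.2) gives
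$$\phi(x_{n+1},x_n)\le d_{n+1}-d_n,\qquad\phi(q,x_n)\le\phi(q,x_0)-d_n.\tag{3.3}$$
Thus $d_n$ increases to a finite limit $d$, and $\{x_n\}$ is bounded by (2.1). As $x_{n+1}\in H_n$, we also obtain
$$\phi(x_{n+1},x_n)\to0,\qquad\phi(x_{n+1},u_n)\to0.\tag{3.4}$$
Now suppose that $\bar x\in D$ is a weak cluster point. Weak lower semicontinuity gives $\phi(q,x_0)\le\phi(\bar x,x_0)\le d$. Hence $\phi(q,x_n)\to0$ by (3.3), and $x_n\to q$ by Lemma 2.3.

*Step 3. Every norm cluster point of $\{x_n\}$ lies in $\Omega$.* Take all limits along a subsequence on which $x_n\to\bar x$. By (3.4) and Lemma 2.3, $x_{n+1}\to\bar x$ and then $u_n\to\bar x$. So $\phi(p,x_n)-\phi(p,u_n)\to0$ for fixed $p\in\Omega$, and (3.2) forces $\phi(u_n,T_i^nx_n)\to0$ for $1\le i\le N$. By Lemma 2.3, $T_i^nx_n\to\bar x$. Asymptotic regularity gives $T_i(T_i^nx_n)\to\bar x$, and closedness gives $T_i\bar x=\bar x$.

By continuity of $J$, we have $Ju_n-Jy_n=\sum_i\alpha_{n,i}(Ju_n-JT_i^nx_n)\to0$. Hence, for $y\in C$,
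$$G(y,u_n)\le-G(u_n,y)\le k^{-1}\|y-u_n\|\,\|Ju_n-Jy_n\|\to0.\tag{3.5}$$
Thus $G(y,\bar x)\le0$ by (A4), and $\bar x\in EP(f,A)$ by Lemma 2.4.

*Step 4. Conclusion.* In case (i), a norm cluster point, if there is one, lies in $\Omega\subset D$ by Step 3. In case (ii), $x_m\in H_n$ for all $m>n$, so every weak cluster point of the bounded sequence $\{x_m\}$ lies in $D$. In either situation $x_n\to q$ by Step 2, and $q\in\Omega$ by Step 3. Since $\Omega\subset D$, the point $q$ is the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$. The converse in (i) is trivial, and the last assertion of (i) follows from boundedness.

Finally, run case (ii) from any $x_0$ in the closed convex hull of $\Omega$. Then $x_0\in D$, so $x_0=q\in\Omega$. Thus $\Omega$ is closed and convex. □

**Remark 3.2** Case (i) is the algorithm of [5, Theorem 3.1]. We read the misprint $\langle Au_n+y-u_n\rangle$ there as $\langle Au_n,y-u_n\rangle$, and we maximize over the free index $i$ in $\xi_n$. The hypotheses of [5] imply ours. They also require that $\Omega$ be bounded and that $\liminf_n\alpha_{n,0}>0$, and we need neither.

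In case (ii) the set $W_n$ is redundant and (3.1) is a shrinking projection method, so its convergence is in line with [8–13]. Identifying the limit as the projection onto $\bigcap_nH_n$ is the idea of [12], and Step 2 is a form of the weak-to-strong principle of [1, 2]. The simplification comes from keeping the sum on the left of (3.2). That sum replaces both the resolvent estimates and the uniform convexity inequality of [5, Lemmas 2.9 and 2.10], and it makes a separate convergence argument for $\{y_n\}$ unnecessary. No Mosco convergence theorem or preliminary study of $F(T_i)$ and $EP(f,A)$ is used.

The unchanged algorithm can also be saved by adding assumptions of the kind made in [4].

**Corollary 3.3** *In Theorem 3.1*(i), *suppose also that $E$ is uniformly convex and that each $I-T_i$ is demiclosed at zero. Then $x_n\to\Pi_\Omega x_0$.*

*Proof* In a smooth, uniformly convex space, $\phi(a_n,b_n)\to0$ implies $a_n-b_n\to0$ if either sequence is bounded [14, Proposition 2]. So (3.4) gives $x_n-u_n\to0$. Since $J$ is uniformly continuous on bounded sets, (3.2) then gives $u_n-T_i^nx_n\to0$ for each $i$, and therefore $Ju_n-Jy_n\to0$.

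Let $x_n\rightharpoonup\bar x$ along a subsequence. Along it, $w_n=T_i^nx_n\rightharpoonup\bar x$, and $w_n-T_iw_n\to0$ by asymptotic regularity. Hence $\bar x\in F$. Also $u_n\rightharpoonup\bar x$, so (3.5), (A4) and Lemma 2.4 give $\bar x\in EP(f,A)$. By Step 2 the sequence converges in norm, and Theorem 3.1(i) applies. □

We end in a Hilbert space, where $J=I$ and $\phi(x,y)=\|x-y\|^2$, by showing that the subsequence condition in Theorem 3.1(i) can fail.

**Theorem 3.4** *Let $E=C=\mathbb R\oplus L^2(0,1)$ and $e=(1,0)$. There is a continuous mapping $T:E\to E$ with $F(T)=\{0\}$ and*
$$\|Tx\|\le\|x\|,\qquad\|T^{m+1}x-T^mx\|\le\frac{\|x\|}{m+1}\qquad(x\in E,\ m\ge1)\tag{3.6}$$
*that has the following property. Take $N=1$, $T_1=T$, $f=0$, $A=0$, $r_n=1$, $\alpha_{n,0}=\alpha_{n,1}=\frac12$, $C_n=C$ and $x_0=4e$. Then the sequence generated by* (3.1) *converges weakly to $3e\notin F(T)$ and has no norm convergent subsequence.*

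*These data satisfy all hypotheses of* [5, Theorem 3.1], *which is therefore false.*

*Proof* We prescribe points $x_n$ and $v_n$, construct $T$ with $T^nx_n=v_n$, and then check that the algorithm produces the $x_n$.

*Step 1. The points.* The functions $g_n(s)=\sqrt{2n+1}\,s^n$ are unit vectors in $L^2(0,1)$. They tend to zero uniformly on compact subsets of $[0,1)$, so $g_n\rightharpoonup0$. Since $\langle g_j,g_{j+1}\rangle=\sqrt{1-(2j+2)^{-2}}$, the numbers
$$\rho_n=\prod_{j\ge n}\langle g_j,g_{j+1}\rangle$$
are positive and increase strictly to $1$. The vectors $h_n=\rho_ng_n$ satisfy $\langle h_n,h_{n+1}\rangle=\|h_n\|^2$.

Put $z_1=0$ and $z_n=h_n-e$ for $n\ge2$. For all $n\ge1$,
$$\langle z_n,z_{n+1}\rangle=\|z_n\|^2<\|z_{n+1}\|^2<2,\qquad\langle e,z_{n+1}\rangle=-1.\tag{3.7}$$
For $n\ge1$ define
$$x_n=4e+z_n,\qquad c_n=4\Big(1-\frac{\|z_n\|^2}{\|z_{n+1}\|^2}\Big)>0,\qquad v_n=x_n+c_nz_{n+1}.$$
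Explicitly, $x_1=4e$, $v_1=4h_2$, and
$$x_n=3e+h_n,\qquad v_n=(3-c_n)e+h_n+c_nh_{n+1}\qquad(n\ge2).$$
By (3.7),
$$\|v_n\|^2-\|x_n\|^2=c_n\big(4\|z_{n+1}\|^2-2\|z_n\|^2-8\big)<0.\tag{3.8}$$
Since $\|z_n\|^2\to2$ and $\|x_{n+1}-x_n\|^2=\|z_{n+1}\|^2-\|z_n\|^2$, we have
$$x_n\rightharpoonup3e,\qquad\|x_n\|\to\sqrt{10},\qquad x_{n+1}-x_n\to0,\qquad v_n-x_n\to0.\tag{3.9}$$
In particular, no subsequence of $\{x_n\}$ converges in norm.

*Step 2. A function on the unit sphere $S$.* Write $\hat x=x/\|x\|$. Let $v(t)$, $t\ge1$, be the piecewise affine path with $v(n)=v_n$. The $L^2$ component of $v_n$ is a polynomial of degree exactly $n+1$, so the $v_n$ are linearly independent. Hence $\gamma(t)=v(t)/\|v(t)\|$ is a well-defined, continuous, injective path in $S$.

This path contains no $\hat x_n$. For $t>1$, the $L^2$ component of $v(t)$ contains at least two monomials, while that of $x_n$ contains at most one. For $t=1$, the vector $v(1)$ is orthogonal to $e$, while $x_n$ is not. We may therefore define
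$$\tau(\gamma(t))=t,\qquad\tau(\hat x_n)=n$$
on the set $Z=\gamma([1,\infty))\cup\{\hat x_n:n\ge1\}$.

Each set $Z_m=\{z\in Z:\tau(z)\le m\}$ consists of a compact arc and finitely many points off it, so $\tau|_{Z_m}$ is continuous. By (3.9), any sequence in $Z$ along which $\tau\to\infty$ converges weakly to $3e/\sqrt{10}$, which is not in $S$. Every norm convergent sequence in $Z$ therefore stays in one $Z_m$. It follows that $Z$ is closed and that $\tau$ is continuous on $Z$. By Tietze's extension theorem, $\tau$ extends to a continuous function $S\to[1,\infty)$.

*Step 3. The mapping.* By (3.8), there is a continuous piecewise affine function $\lambda:[1,\infty)\to(0,1)$ with $\lambda(n)^n=\|v_n\|/\|x_n\|$. Set $T0=0$ and, for $x\ne0$,
$$Tx=\lambda(t)\,\|x\|\,\gamma(t),\qquad\text{where }t=\tau(\hat x).$$
Then $\|Tx\|<\|x\|$ for $x\ne0$. So $F(T)=\{0\}$, and $T$ is continuous at $0$ as well as elsewhere. Because $\tau(\gamma(t))=t$, the value of $t$ is constant along each orbit, and
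$$T^mx=\lambda(t)^m\|x\|\gamma(t),\qquad m\ge1.$$
This gives (3.6), since $\lambda^m(1-\lambda)\le1/(m+1)$ on $[0,1]$. Since $\tau(\hat x_n)=n$, it also gives $T^nx_n=v_n$.

Thus $T$ is closed, is asymptotically regular, and satisfies (2.4) with $\xi_n=0$. The set $\Omega=\{0\}$ is nonempty and bounded, and $\alpha_{n,0}\alpha_{n,1}=\frac14$. All hypotheses of [5, Theorem 3.1] hold.

*Step 4. The iterates.* As $f=0$, $A=0$ and $C=E$, we have $u_n=y_n$. At $n=0$, the identity $T^0=I$ gives $u_0=x_0$ and $H_0=W_0=E$, so the next iterate is $4e=x_1$.

Suppose that the $n$th iterate is $x_n$, with $n\ge1$. Then
$$u_n=\tfrac12(x_n+v_n)=x_n+\tfrac12c_nz_{n+1}.$$
By (3.7) and the definition of $c_n$,
$$H_n=\Big\{z:\langle z-x_n,z_{n+1}\rangle\ge\tfrac14c_n\|z_{n+1}\|^2\Big\}=\big\{z:\langle z-x_0,z_{n+1}\rangle\ge\|z_{n+1}\|^2\big\}.$$
The point of this half-space nearest to $x_0$ is $x_0+z_{n+1}=x_{n+1}$. It lies in $W_n$, because
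$$\langle x_n-x_{n+1},x_0-x_n\rangle=\langle z_{n+1}-z_n,z_n\rangle=0.$$
Hence the next iterate is $x_{n+1}$, and (3.9) completes the proof. □

**Remark 3.5** In this example $\langle x_n-3e,x_0-x_n\rangle=-\rho_n^2<0$ for $n\ge2$. The weak limit thus lies in none of these sets $W_n$, contrary to the claim made before formula (3.3) of [5]. The example also refutes Corollaries 3.3 and 3.5 of [5]. Corollary 3.4 there uses $Tx_n$ in place of $T^nx_n$. It is refuted by choosing $\lambda(n)=\|v_n\|/\|x_n\|$ and shifting the index by one.

**Remark 3.6** Prescribing an orbit and then extending the mapping is a device used by Genel and Lindenstrauss [18]. Slow motion along a noncompact curve is familiar from Hundal's example [19]. A quasi-nonexpansive mapping without demiclosedness appears in [13, Example 3.2], where it shows that the usual sufficient conditions do not apply. Theorem 3.4 shows that the hybrid iteration itself can fail, and we know of no earlier example of this for continuous, asymptotically regular, quasi-nonexpansive mappings.
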